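# A trade-off between scalings and Newton solves for deterministic primal-dual algorithms for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A primal-dual method for a semidefinite program of order $n$ pays for a factorization whenever its scaling changes, and for a much cheaper solve with each right-hand side. We ask how many solves are needed to reduce the duality gap of a central starting point by a factor $\varepsilon=e^{-L}$, $L\ge1$, if only $r$ scalings are allowed. We consider deterministic algorithms that see the constraints only through exact Newton solves, all other computation being free. For $r\le\sqrt nL$ we show that $O(\min\{n^2,\ rn\sinh^2(L/4r)\})$ solves with Nesterov–Todd scalings suffice. For large $n$ and $L\le\sqrt n/\ln n$ we prove a lower bound that holds for arbitrary positive definite scaling operators, including the whole commutative class of Monteiro and Zhang. The bounds agree up to a constant factor when $r\ge L^2$, and up to a factor $O(\min\{r,L\}^2)$ otherwise. Under these assumptions the optimal number of solves is $\Theta(nL^2/r)$ for $L^2\le r\le\sqrt nL$, and $\Theta(\min\{n^2,\ n\varepsilon^{-1/(2r)}\})$ for fixed $r$. The result separates semidefinite from linear programming: with one scaling, reducing the gap by the factor $1/e$ takes $\Theta(n)$ solves for the former and $O(\sqrt n)$ for the latter.

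*Keywords:* Semidefinite programming; Primal-dual methods; Scaling; Oracle complexity; Lower bounds

## 1. Introduction

Primal-dual methods for semidefinite programming (SDP) differ chiefly in how they scale the Newton system. Monteiro and Zhang [9] analyzed the long-step method for a whole class of scalings, which they called commutative. Their best bound, $O(nL)$ iterations, is attained by the Nesterov–Todd (NT) scaling [13]. They note that this scaling is best only among the bounds that their proof delivers. They also stress that the scaling may be replaced at every iteration. Short-step methods, which need $O(\sqrt nL)$ iterations [8,13], likewise form a new Newton matrix at each step.

These remarks suggest two questions. Could some other scaling really do better than the NT scaling? And how often must the scaling change? The second question matters because each change requires a new Schur complement matrix and its factorization, whereas a further solve with an old factorization is cheap. First-order methods such as those in [17,20] lie at the other extreme and factor only once.

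Several ways of saving factorizations are known. They include Karmarkar's partial updating [7], the preconditioned schemes of Nesterov and Nemirovskii [12], projection and rescaling methods [15], and lazy Hessian updates in smooth optimization [4]. Recent fast SDP algorithms maintain approximate Hessians by working directly with the data [6,18]. The lower bounds of Todd and Ye [19] and of Allamigeon et al. [2] concern prescribed families of interior-point methods. Those of Nemirovsky [10] and of Ouyang and Xu [14] concern first-order oracles. We know of no earlier lower bound that depends on the number of scalings.

This paper addresses both questions for deterministic algorithms that access the constraints only through Newton solves. No neighborhood, step rule or right-hand side is prescribed. The governing quantity is

$$\Lambda=rn\sinh^2\frac{L}{4r},$$

where $r$ is the number of scalings. It has order $\sqrt nL$ at $r=\sqrt nL$, order $nL$ at $r=L$, and order $n/\sqrt\varepsilon$ at $r=1$. We show that NT scalings achieve $O(\min\{n^2,\Lambda\})$ solves for $r\le\sqrt nL$. For large $n$ and $L\le\sqrt n/\ln n$, no positive definite scalings can improve on this by more than a constant factor if $r\ge L^2$ or $r$ is bounded. In the remaining cases the possible improvement is at most a factor $O(L^2)$.

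Some of our tools are familiar. The lower bound uses a resisting oracle, as in [10]. One algorithm uses Nesterov's smoothing and acceleration [11], and restores feasibility by moving toward a known interior point, as Renegar [17] does. Its radius estimate is a version of the divergence identity used by Permenter [16]. The other algorithm uses a nearest-point rule in the spirit of Wolfe [21].

Section 2 describes the model. Section 3 gives the algorithms and the main results, and Sections 4 and 5 prove the upper and lower bounds. Section 6 treats linear and block diagonal problems, and Section 7 lists what remains open.

### 1.1. Notation and terminology

We write $\mathcal S^n$ for the symmetric matrices of order $n$, with inner product $X\bullet S=\operatorname{tr}XS$ and dimension $N=n(n+1)/2$. The Frobenius, spectral and trace norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$. Pairs of matrices carry the product Euclidean norm. A linear operator $G$ is called *positive definite* if $Y\bullet GY>0$ for all $Y\ne0$. It need not be self-adjoint.

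For a subspace $F\subseteq\mathbb R^n$, $I_F$ is the orthogonal projector onto $F$, and $\mathcal S(F)$ is the space of symmetric matrices with range in $F$. We put $x\circ y=(xy^T+yx^T)/\sqrt2$. For orthogonal subspaces $B$ and $C$, the span of the $x\circ y$ with $x\in B$ and $y\in C$ is denoted by $B\circ C$.

## 2. The SDP problem and the Newton oracle

Consider the pair of problems

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ (i\le m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$

We assume that a point of the central path is given. After a congruence and a scalar normalization, this point is $(X,S)=(I,I)$. The instance is then described by the subspace $\mathcal L=\{Y:A_i\bullet Y=0\text{ for all }i\}$. A pair $(X,S)$ is feasible if $X,S\succeq0$, $X-I\in\mathcal L$ and $S-I\in\mathcal L^\perp$. Its duality gap is $X\bullet S$.

A *solve* with a positive definite operator $G$ and a right-hand side $R\in\mathcal S^n$ returns the unique solution of

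$$\Delta X+G\,\Delta S=R,\qquad \Delta X\in\mathcal L,\quad\Delta S\in\mathcal L^\perp. \tag{2.1}$$

We call $G$ a *scaling*. All solves with one scaling share the Schur complement matrix $(A_i\bullet GA_j)$.

**Definition 2.1.** Let $K(n,r,\varepsilon)$ be the least $K$ for which some deterministic algorithm finds, for every $\mathcal L$, a feasible pair with $X\bullet S\le\varepsilon n$, using at most $K$ solves and at most $r$ distinct scalings. The algorithm learns about $\mathcal L$ only through (2.1). It may choose $G$ and $R$ adaptively, return to earlier scalings, and perform any other computation free of charge.

In the scaled variables of [9], a Monteiro–Zhang direction has the form (2.1) with $G=\hat E^{-1}\hat F$. This operator is positive definite whenever $\hat E\hat F+\hat F\hat E\succ0$. By [9, Proposition 2.2], the model therefore contains the commutative class, and also the direction of Alizadeh et al. [1] wherever $XS+SX\succeq0$. An infeasible Newton step reduces to (2.1) by a translation. Orthogonal projection onto the linear constraints is the case in which $G$ is the identity.

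Our algorithms use the following *normalization* at a strictly feasible pair $(X,S)$ with target $\mu^+>0$. Let $W\succ0$ satisfy $WXW=S$, and put $P=W^{1/2}$. Replace primal matrices $Y$ by $PYP/\sqrt{\mu^+}$, dual matrices $Y$ by $P^{-1}YP^{-1}/\sqrt{\mu^+}$, and $\mathcal L$ by $P\mathcal LP$. The current pair becomes $z_0=(D,D)$, where $D^2$ is similar to $XS/\mu^+$. On the affine space $\mathcal A=z_0+\mathcal L\times\mathcal L^\perp$ the gap is the affine function

$$X\bullet S=D\bullet(X+S)-|D|^2. \tag{2.2}$$

One solve with the NT scaling $Y\mapsto W^{-1}YW^{-1}$ gives the orthogonal projections of a matrix onto the normalized $\mathcal L$ and $\mathcal L^\perp$.

Finally, put

$$M(X,S)=\begin{pmatrix}X&I\\ I&S\end{pmatrix}.$$

Then $M(X,S)\succeq0$ if and only if $X,S\succ0$ and $\lambda_{\min}[XS]\ge1$.

## 3. The algorithms and main results

The algorithm below has $r$ stages and uses one scaling in each. Its name stands for "rare scaling".

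**Algorithm-RS**

Let $t>0$ be given. Set $(X,S)=(I,I)$ and $\mu=1$.

**Repeat** $r$ times:

1. Put $\mu^+=e^{-t}\mu$ and normalize at $(X,S)$.
2. Compute a new pair by Procedure A, which requires $t\le1$, or by Procedure B, which requires $t\ge1$. The same procedure is used in every stage.
3. Undo the normalization and set $\mu=\mu^+$.

**Procedure A.** Put $\theta=1+nt^2$ and $\beta=150000\,\theta$. Define

$$f(X,S)=D\bullet(X+S)-|D|^2-\ln\det X-\ln\det S-n\qquad(X,S\succ0),$$

$$f_\beta(z)=\min_{\bar z}\Big\{f(\bar z)+\frac\beta2|z-\bar z|^2\Big\}+\frac\beta2\operatorname{dist}\big(M(z),\mathcal S^{2n}_+\big)^2.$$

Starting at $z_0$, apply Nesterov's accelerated gradient method [11] to $f_\beta$ on $\mathcal A$, with $\lceil21000\,\theta\rceil$ gradient evaluations. If $z$ is the result, return $(21z+z_0)/22$.

Each evaluation takes two solves and three spectral decompositions of order at most $2n$.

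The second procedure keeps the spans $U\subseteq\mathcal L$ and $V\subseteq\mathcal L^\perp$ of the projections computed in the current stage. It uses the restricted problem

$$\min\{|D|^2+D\bullet(u+v):\ u\in U,\ v\in V,\ M(D+u,D+v)\succeq0\}. \tag{3.1}$$

It also uses the set $\mathcal C$ of block diagonal matrices $\operatorname{diag}(D-S',D-X')$ such that $D-S'\perp U$, $D-X'\perp V$, and, for some $\Theta\in\mathbb R^{n\times n}$,

$$\begin{pmatrix}S'&-\Theta\\-\Theta^T&X'\end{pmatrix}\succeq0,\qquad |D|^2-D\bullet(X'+S')+2\operatorname{tr}\Theta\ge2n. \tag{3.2}$$

**Procedure B.** Start with zero subspaces $U$, $V$, $\mathcal M\subseteq\mathcal S^{2n}$ and $\mathcal T\subseteq\mathbb R^{2n}$, and with $Y=0\in\mathcal S^{2n}$. While the value of (3.1) exceeds $2n$, perform the following round.

1. Find a point of $\mathcal C$ nearest to $\mathcal M$. Let $w$ be its component orthogonal to $\mathcal M$, scaled so that $|w|=1$.
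2. Project both diagonal blocks of $w$ (two solves). Add $w$ to $\mathcal M$, and replace $Y$ by $Y+w$.
3. As long as $Y$ has an eigenvector $x\perp\mathcal T$ whose eigenvalue exceeds $\sqrt n$ in modulus, choose one supported in a single block and add it to $\mathcal T$. Add to $\mathcal M$ all $x\circ y$ with $y$ supported in that block, and project a basis of these matrices ($n$ solves).

Return $(D+u,D+v)$ for an optimal solution of (3.1).

**Theorem 3.1.** *Every stage of Algorithm-RS ends at a strictly feasible pair.*

*(a) With Procedure A, a stage takes $O(1+nt^2)$ solves and ends with $\lambda_{\min}[XS]\ge\mu/4$ and $X\bullet S\le6n\mu$.*

*(b) With Procedure B, a stage takes at most $40ne^{t/2}$ solves and ends with $\lambda_{\min}[XS]\ge\mu$ and $X\bullet S\le2n\mu$.*

Thus the stages end in the large neighborhood $\mathcal N(\gamma)$ of [9], with $\gamma=1/24$. The key result is the following lower bound.

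**Theorem 3.2.** *Let $\eta\in(0,1)$, and let $r\le\nu$, $d$, $\rho$ and $k$ be positive integers satisfying*

$$\nu d\le\frac n{1000},\qquad d\ge\max\{160\rho,\ 2\ln(8\nu)\},\qquad 64k\le\rho d,\qquad \rho k\le10^{-5}n\Big(\frac1\eta-1\Big)^2. \tag{3.3}$$

*Then $K(n,r,\varepsilon)>(\nu-r+1)k$ for every $\varepsilon\le\eta^{2\nu}/2$.*

We postpone both proofs and first combine the two theorems.

**Theorem 3.3.** *There are absolute constants $c_1,c_2,n_0>0$ with the following properties. Let $L\ge1$, $\varepsilon=e^{-L}$, $1\le r\le\sqrt nL$ and $\Lambda=rn\sinh^2(L/4r)$.*

*(a) $K(n,r,\varepsilon)\le c_1\min\{n^2,\Lambda\}$, and NT scalings suffice for this bound.*

*(b) If $n\ge n_0$ and $L\le\sqrt n/\ln n$, then*

$$K(n,r,\varepsilon)\ge\frac{c_2}{\chi}\min\{n^2,\Lambda\},\qquad \chi=\begin{cases}1&\text{if }r\ge L^2,\\ \min\{r,L\}^2&\text{if }r<L^2.\end{cases}$$

*Under the assumptions of (b) on $n$ and $L$, we also have $K(n,r,\varepsilon)=\Theta(\sqrt nL)$ for all $r>\sqrt nL$.*

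**Proof.** (a) With the initial scaling, $N$ solves reveal $\mathcal L$, so $K\le N$.

If $r\ge3L$, use Procedure A with $t=3L/r$. The final gap is at most $6ne^{-3L}\le\varepsilon n$, and the number of solves is $O(r+nL^2/r)=O(\Lambda)$.

If $r<3L$, use Procedure B with $t=\max\{1,(L+\ln2)/r\}$. The final gap is at most $\varepsilon n$, and the number of solves is $O(rne^{L/2r})=O(\Lambda)$.

(b) We apply Theorem 3.2 with $\eta=(2\varepsilon)^{1/(2\nu)}$, so that $\ln(1/\eta)\ge0.15L/\nu$. Note that $\Lambda=\Theta(nL^2/r)$ for $r\ge L$.

Put $a=10^{-12}$ and $r_0=\lfloor\sqrt{an}\,L\rfloor\le10^{-6}n/\ln n$. For $r\le r_0$ and $1\le k\le anL^2/r^2$, take

$$\nu=2r,\qquad\rho=1,\qquad d=\max\{160,\ 64k,\ \lceil2\ln(8\nu)\rceil\}.$$

Then (3.3) holds provided that $128rk\le n/1000$, and we obtain $K(n,r,\varepsilon)>rk$.

The choice $r=r_0$, $k=1$ gives $K(n,r_0,\varepsilon)>r_0$. An algorithm with at most $r_0$ solves uses at most $r_0$ scalings, so $K(n,r,\varepsilon)>r_0$ for every $r$. This proves (b) for $r\ge\max\{r_0,L^2\}$. With (a) and monotonicity in $r$, it also proves the last assertion.

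For $L^2\le r\le r_0$, take $k=\lfloor anL^2/r^2\rfloor$. Then $rk\le an$, and $K>anL^2/(2r)$.

For $L\le r<L^2$, monotonicity gives $K(n,r,\varepsilon)\ge K(n,\lceil L^2\rceil,\varepsilon)=\Omega(n)$, while $\Lambda=O(nL)$.

For $r<L$, put $y=e^{L/2r}$ and take

$$\nu=r,\qquad d=\Big\lfloor\frac n{1000r}\Big\rfloor,\qquad\rho=\min\Big\{\lceil y\rceil,\Big\lfloor\frac d{160}\Big\rfloor\Big\},\qquad k=\lfloor10^{-5}\rho d\rfloor.$$

Here $1/\eta-1\ge(1-e^{-0.15})y/\sqrt2\ge0.09y$, and $\rho k\le4\cdot10^{-8}ny^2$. Hence (3.3) holds for large $n$, and $K>k=\Omega(\min\{ny/r,\ n^2/r^2\})$. Since $\Lambda\le rny$, the proof is complete. □

**Corollary 3.1.** *Let $n$ be large and $1\le L\le\sqrt n/\ln n$.*

*(a) If $L^2\le r\le\sqrt nL$, then $r\cdot K(n,r,\varepsilon)=\Theta(nL^2)$.*

*(b) For fixed $r$, $K(n,r,\varepsilon)=\Theta(\min\{n^2,\ n\varepsilon^{-1/(2r)}\})$, with constants depending on $r$.*

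## 4. Technical results and the proof of Theorem 3.1

Let $\omega(\lambda)=\lambda-1-\ln\lambda$ and $\psi_\mu(X,S)=\sum_i\omega(\lambda_i[XS]/\mu)$. By (2.2), $f$ equals $\psi_{\mu^+}$ at strictly feasible pairs.

**Lemma 4.1.** *Suppose that a stage starts with $\lambda_{\min}[XS]\ge\mu/4$ and $\psi_\mu\le\theta$, and that $t\le1$. Let $z^*$ be the central point for $\mu^+$. In the normalized variables,*

$$\inf f\ge-7\theta,\qquad f(z_0+\delta)\le11\theta\ \text{ for }|\delta|\le\tfrac14,\qquad |z^*-z_0|\le19\theta.$$

**Proof.** The inequality $\omega(e^{-t}\lambda)\ge0$ gives $(1-e^{-t})(\lambda-1)\le\omega(\lambda)+t^2/2$. Consequently

$$\omega(e^t\lambda)=\omega(\lambda)+(e^t-1)(\lambda-1)+e^t-1-t\le(1+e)\,\omega(\lambda)+(1+e/2)\,t^2.$$

Summing over the eigenvalues yields $f(z_0)\le7\theta$. The function $f$ is minimized at $(D^{-1},D^{-1})$, with value $-f(z_0)$. This proves the first claim.

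We have $D\succeq I/2$. Since $(a-1)^2\le\omega(a^2)$ for $a>0$, we also have $|D-I|^2\le7\theta$, and hence $|D-D^{-1}|\le3|D-I|\le8\sqrt\theta$. Using $x-\ln(1+x)\le x^2$ for $|x|\le1/2$, we obtain

$$f(z_0+\delta)\le7\theta+8\sqrt{2\theta}\,|\delta|+4|\delta|^2\le11\theta.$$

Finally, $X^*S^*=I$ and (2.2) give

$$D\bullet(X^*+S^*-2I)=|D-I|^2.$$

The matrix $X^*+S^*-2I$ is positive semidefinite, so its eigenvalues $y_i$ have sum at most $14\theta$. Therefore $|z^*-(I,I)|^2=\sum_i y_i(y_i+2)\le(15\theta)^2$. Also $|z_0-(I,I)|\le4\theta$, which proves the last claim. □

**Proof of Theorem 3.1(a).** The hypotheses of Lemma 4.1 hold initially. We show that each stage preserves them.

For a convex function with $\ell$-Lipschitz gradient, $j$ gradient evaluations of the accelerated method produce a value at most $2\ell|z'-z_0|^2/j^2$ above the value at any comparison point $z'$ [11, Theorem 2]. Here $\ell=2\beta$ and $f_\beta(z^*)\le0$. Hence

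$$f_\beta(z)\le\frac{4\beta(19\theta)^2}{(21000\,\theta)^2}\le\frac\theta2.$$

Let $\bar z$ attain the minimum in the definition of $f_\beta(z)$. Then $f(\bar z)\le\theta/2$. Since $f\ge-7\theta$, both $|z-\bar z|$ and $\operatorname{dist}(M(z),\mathcal S_+^{2n})$ are at most $\sqrt{15\theta/\beta}=1/100$.

The returned pair lies in $\mathcal A$ and can be written as

$$z^+=\tfrac{21}{22}\,\bar z+\tfrac1{22}\big(z_0+21(z-\bar z)\big).$$

By convexity and Lemma 4.1, $f(z^+)\le\theta/2+11\theta/22=\theta$.

Next, $\tilde z=z+(I,I)/100$ satisfies $M(\tilde z)\succeq0$. Since $D\succeq I/2$, each component of $z^+$ dominates $21/22$ times the corresponding component of $\tilde z$. Thus $\lambda_{\min}[X^+S^+]\ge(21/22)^2>1/4$ in the normalized variables.

The bound on the gap follows from $\lambda\le2\omega(\lambda)+2\ln2$ and $\theta\le2n$. □

**Lemma 4.2.** *Suppose that a stage starts with $\lambda_{\min}[XS]\ge\mu$ and $X\bullet S\le2n\mu$, and that $t\ge1$. Put $\eta=e^{-t/2}$. At the start of each round of Procedure B, the set $\mathcal C$ is nonempty, compact and convex, and every $z\in\mathcal C$ satisfies*

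$$\|z\|_1\le8n/\eta,\qquad\operatorname{dist}(z,\mathcal M)\ge\sqrt{2n}.$$

**Proof.** We have $D\succeq I/\eta$ and $|D|^2\le2n/\eta^2$. In particular, (3.1) is strictly feasible at $u=v=0$. The conditions defining $\mathcal C$ describe its dual feasible solutions of value at least $2n$. Strong duality shows that $\mathcal C\ne\emptyset$.

Put $\tau=\operatorname{tr}(X'+S')$. Since $2\operatorname{tr}\Theta\le\tau$, (3.2) gives $(1/\eta-1)\tau\le2n/\eta^2$, and so $\tau\le5.1n/\eta$. Together with $\operatorname{tr}D\le\sqrt2\,n/\eta$, this proves compactness and the first bound.

Write $p=D-S'$ and $q=D-X'$. By (3.2), $\Theta=S'^{1/2}\Theta_0X'^{1/2}$ for some $\Theta_0$ with $\|\Theta_0\|\le1$. Hence $2\operatorname{tr}\Theta\le2\sqrt{n\,X'\bullet S'}\le n+X'\bullet S'$, and

$$p\bullet q=|D|^2-D\bullet(X'+S')+X'\bullet S'\ge n.$$

Let $\Pi$ be the projector onto $(U+V)^\perp$. Since $p\perp U$, $q\perp V$ and $U\perp V$, we have $p\bullet q=\Pi p\bullet\Pi q$. The elements of $\mathcal M$ are block diagonal with blocks in $U+V$. Therefore $\operatorname{dist}(z,\mathcal M)^2\ge|\Pi p|^2+|\Pi q|^2\ge2n$. □

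**Proof of Theorem 3.1(b).** The stopping rule preserves the hypotheses of Lemma 4.2, so only the number of solves must be bounded.

The matrices $w_1,w_2,\ldots$ are orthonormal, and each annihilates the current $\mathcal T$. By induction, the following holds after every round. The space $\mathcal T$ is spanned by eigenvectors of $Y$ with eigenvalues of modulus in $(\sqrt n,\sqrt n+1]$, and $Y$ has norm at most $\sqrt n$ on $\mathcal T^\perp$. After $j$ rounds we have $|Y|^2=j$, so $\dim\mathcal T\le j/n$. Thus $\|Y\|\le2\sqrt n$, and at most $3j$ solves have been made.

If round $j+1$ starts, choose $z$ in the current set $\mathcal C$. It belongs to all the earlier sets $\mathcal C$ as well. Optimality of the nearest points and Lemma 4.2 give $z\bullet w_i\ge\sqrt{2n}$ for $i\le j$. Hence

$$j\sqrt{2n}\le z\bullet Y\le\|z\|_1\|Y\|\le16n^{3/2}/\eta. \tag{4.1}$$

So there are at most $12n/\eta+1$ rounds, and at most $40n/\eta$ solves. □

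## 5. Technical results and the proof of Theorem 3.2

We construct $\mathcal L$ while the algorithm runs. The solves are grouped into epochs. At the start of an epoch, the adversary sets aside two small diagonal blocks and concedes a reduction of the gap by about the factor $\eta^2$. It then arranges that every answer has a large off-diagonal component inside these blocks, where semidefiniteness prevents its use. The blocks can be placed well for all scalings seen so far, so only a new scaling or $k$ further solves will force a new epoch.

We first formalize a partial commitment to $\mathcal L$.

**Definition 5.1.** A *reduction* of a subspace $\mathcal E\subseteq\mathcal S^n$ consists of:

- orthogonal subspaces $U,V\subseteq\mathcal E$;
- a subspace $\mathcal E'\subseteq\mathcal E$ of dimension $\dim\mathcal E-\dim U-\dim V$;
- linear maps $\mathcal P:\mathcal E'\to U^\perp$ and $\mathcal Q:\mathcal E'\to V^\perp$ with $\mathcal PY\bullet\mathcal QZ=Y\bullet Z$ for all $Y,Z\in\mathcal E'$.

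Orthogonal complements are taken in $\mathcal E$. The *fixed space* is $\{Y\in\mathcal E':\mathcal PY=\mathcal QY=Y\}$, and its codimension in $\mathcal E$ is the *size* of the reduction. The *lifts* of orthogonal subspaces $U',V'\subseteq\mathcal E'$ are $U+\mathcal QU'$ and $V+\mathcal PV'$.

**Lemma 5.1.** *Consider a reduction of size $c$.*

*(a) The two lifts are orthogonal. If $p\in\mathcal E'$ is orthogonal to $U'$, then every element of $\mathcal Pp+V$ is orthogonal to the lift of $U'$. The symmetric statement holds for $V'$.*

*(b) Every positive definite $G$ on $\mathcal E$ induces a positive definite $G'$ on $\mathcal E'$, with $(sG)'=sG'$ for $s>0$. Every $R\in\mathcal E$ induces an $R'\in\mathcal E'$ such that $R'=u'+G'v'$ implies $R=u+Gv$ for some $u\in U+\mathcal Qu'$ and $v\in V+\mathcal Pv'$.*

*(c) The operators $(I+G)^{-1}$ and $(I+G')^{-1}$ agree on a subspace of the fixed space whose codimension in $\mathcal E$ is at most $2c$.*

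**Proof.** Part (a) follows by expanding the inner products.

The pairing identity and a dimension count give $V^\perp=U\oplus\mathcal Q\mathcal E'$ and $U^\perp=V\oplus\mathcal P\mathcal E'$. Positive definiteness gives $V^\perp\cap GV=0$. Thus $\mathcal E=U\oplus\mathcal Q\mathcal E'\oplus GV$. Define $R'$ and $G'$ by the decompositions

$$R=\bar u+\mathcal QR'+G\bar v,\qquad G\mathcal PY=u_Y+\mathcal QG'Y+Gv_Y.$$

Then $Y\bullet G'Y=(\mathcal PY-v_Y)\bullet G(\mathcal PY-v_Y)>0$ for $Y\ne0$. If $R'=u'+G'v'$, take $u=\bar u-u_{v'}+\mathcal Qu'$ and $v=\bar v-v_{v'}+\mathcal Pv'$. This proves (b).

If $Y$ and $GY$ both lie in the fixed space, then $G'Y=GY$. Such $Y$ form a subspace of codimension at most $2c$. Its image under $I+G$ is the subspace required in (c). □

For $H=(I+G)^{-1}$, the substitution $Y=Z+GZ$ shows that $0\le Y\bullet HY\le|Y|^2$. We say that orthogonal subspaces $\mathcal K_1,\mathcal K_2$ are *balanced for $G$* if

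$$f\bullet(I-H)f\ge\tfrac18|f|^2\quad(f\in\mathcal K_1),\qquad g\bullet Hg\ge\tfrac18|g|^2\quad(g\in\mathcal K_2).$$

**Lemma 5.2.** *Let $\mathcal K_1,\mathcal K_2$ be balanced for $G$, each of dimension at least $5$, and let $R\ne0$. Then there are $u\perp v$ with $u+Gv=R$, and unit matrices $f\in\mathcal K_1$ and $g\in\mathcal K_2$, such that*

$$\Phi=\frac u{f\bullet u},\qquad\Psi=\frac v{g\bullet v}$$

*are well defined and satisfy $|\Phi|^2,|\Psi|^2\le160$.*

**Proof.** Put $w=HR$. Choose $g$ orthogonal to $w$ and $H^*w$. Then choose $f$ orthogonal to $w$, $H^*w$, $Hg$ and $H^*g$. Set $\zeta=f+g$ and $\sigma=H\zeta\bullet(I-H)\zeta$.

Since $I-H=GH$, we have $\sigma>0$. Moreover $2=|H\zeta|^2+|(I-H)\zeta|^2+2\sigma\ge4\sigma$. With $\tau=|w|/\sqrt\sigma$, define

$$u=w+\tau(I-H)\zeta,\qquad v=w-\tau H\zeta.$$

Then $u+Gv=R$ and $u\bullet v=|w|^2-\tau^2\sigma=0$. Also $|u|^2,|v|^2\le5\tau^2/2$, whereas $f\bullet u\ge\tau/8$ and $g\bullet v\le-\tau/8$. □

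Each such answer defines a *solve reduction*, of size at most $4$:

$$U=\mathbb Ru,\quad V=\mathbb Rv,\quad\mathcal E'=\{f,g\}^\perp,\quad\mathcal PY=Y-(\Phi\bullet Y)f,\quad\mathcal QY=Y-(\Psi\bullet Y)g. \tag{5.1}$$

We next describe how an epoch is opened. From now on (3.3) is assumed, and $h=d+\rho$. Epoch $e$ starts from a space $\mathcal S(F)$ with $\dim F=n-2h(e-1)$. We choose an orthogonal decomposition

$$F=Z_1\oplus Z_2\oplus F',\qquad Z_i=B_i\oplus C_i,\qquad\dim B_i=d,\quad\dim C_i=\rho.$$

Put $n'=\dim F'$ and $\mathcal D_i=\mathcal S(B_i)\oplus\mathcal S(C_i)$. Two reductions are performed.

In the first, $U$ and $V$ are the traceless matrices in $\mathcal S(B_2)$ and $\mathcal S(B_1)$, respectively. The reduced space $\mathcal E_1$ is $(U+V)^\perp$, and both maps are inclusions. Its size is at most $2d^2$.

For the second, put $\kappa=(1-\eta)^2n'/(2h)$ and

$$u_0=I_{Z_1}+(1-\eta)I_{F'}-\kappa I_{Z_2},\qquad v_0=I_{Z_2}+(1-\eta)I_{F'}-\kappa I_{Z_1}.$$

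The choice of $\kappa$ makes $u_0\bullet v_0=0$. Let $U$ be spanned by $u_0$ and the traceless matrices in $\mathcal D_2\cap\mathcal E_1$. Let $V$ be spanned by $v_0$ and the traceless matrices in $\mathcal D_1\cap\mathcal E_1$. The reduced space $\mathcal E_2$ is the orthogonal complement of $\mathcal D_1+\mathcal D_2$ in $\mathcal S(F)$, and

$$\mathcal PY=Y-\frac{(1-\eta)\operatorname{tr}Y}{h}I_{Z_1},\qquad\mathcal QY=Y-\frac{(1-\eta)\operatorname{tr}Y}{h}I_{Z_2}. \tag{5.2}$$

Since $\operatorname{tr}Y=I_{F'}\bullet Y$ on $\mathcal E_2$, the conditions of Definition 5.1 hold. The size is at most $\rho(\rho+1)+3\le5\rho^2$.

Up to $k$ solve reductions follow, always with $f\in B_1\circ C_1$ and $g\in B_2\circ C_2$. The epoch is closed by a reduction to $\mathcal S(F')$, in which $U$ is the orthogonal complement of $\mathcal S(F')$, $V=0$, and both maps are inclusions. We record the positive semidefinite matrix

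$$\Omega_e=\sum_j(\Phi_j^2+\Psi_j^2),\qquad\operatorname{tr}\Omega_e\le320k,$$

where the sum runs over the solve reductions of the epoch.

**Lemma 5.3.** *Let $e\le\nu$, and let at most $\nu$ positive definite operators on $\mathcal S(F)$ be given. The blocks of epoch $e$ can be chosen with the following properties.*

*(a) For every $j<e$ and every unit vector $x\in Z_1\cup Z_2$, we have $x^T\Omega_jx\le36\operatorname{tr}\Omega_j/n$.*

*(b) For each given $G$ there are $s>0$ and subspaces $\mathcal K_i\subseteq B_i\circ C_i$, each of dimension at least $8k$, that are balanced for the operator induced by $sG$ on $\mathcal E_2$.*

**Proof.** Let $F_0$ consist of the vectors in $F$ orthogonal to $h$ leading eigenvectors of each $\Omega_j$, $j<e$. Its dimension $a$ is at least $n-3\nu h\ge0.99n$. Choose orthogonal $B_1,B_2\subseteq F_0$ uniformly at random, and let $F_1$ be the orthogonal complement of their sum in $F_0$. Then choose orthogonal $C_1,C_2\subseteq F_1$ uniformly at random.

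(a) Each $Z_i$ is distributed as the range of a standard Gaussian $a\times h$ matrix $\Gamma$. For a fixed matrix $Q$, each of the events

$$\|Q\Gamma\|>|Q|+2\sqrt h\,\|Q\|,\qquad\sigma_{\min}(\Gamma)<\sqrt a-2\sqrt h$$

has probability at most $e^{-h/2}$. See [5, Propositions 10.1 and 10.3] and [3, Theorem II.13].

Let $Q^2$ be the compression of $\Omega_j$ to $F_0$, with $Q\succeq0$. Then $|Q|^2\le\operatorname{tr}\Omega_j$ and $\|Q\|^2\le\operatorname{tr}\Omega_j/h$. Also $\sqrt a-2\sqrt h\ge\sqrt n/2$. Thus (a) fails with probability at most $2\nu e^{-h/2}\le1/4$.

(b) By the *mean* of an operator $H$ on a subspace, we mean the average of $Y\bullet HY$ over an orthonormal basis. We use two facts.

First, if $x$ is uniform on the unit sphere of $\mathbb R^l$ and $T$ is symmetric, then $\operatorname{Var}(x^TTx)\le2\|T\|^2/l$. The same bound holds for the mean of $T$ on a uniformly random subspace, since that mean is an average of such variables. For $\|T\|\le2$ and $l\ge0.98n$, a deviation larger than $1/20$ therefore has probability at most $3300/n$.

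Second, by Lemma 5.1(c), a reduction of size $c$ changes the trace of $(I+G)^{-1}$ on any subspace of the reduced space by at most $2c$.

Fix $G$, put $H=(I+sG)^{-1}$, and let $(y_j)$ be an orthonormal basis of $F_0$. Define a symmetric matrix $T$ on $F_0$ by

$$x^TTx=\frac1a\sum_j(x\circ y_j)\bullet H(x\circ y_j).$$

It does not depend on the basis, and $0\preceq T\preceq2I$. As $s$ runs from $0$ to $\infty$, $\operatorname{tr}T/a$ passes continuously from $1+1/a$ to $0$. Choose $s$ so that it equals $1/2$. This choice is independent of the random blocks.

Except with probability $3300/n$, the mean of $T$ on $B_i$ is within $1/20$ of $1/2$. The trace of $H$ on $B_i\circ F_1$ differs from $ad$ times this mean by at most $d(2d+1)$. The first reduction changes this trace by at most $4d^2$. Hence the reduced resolvent $H_1$ has a mean on $B_i\circ F_1$ whose distance from $1/2$ is at most

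$$\frac{a/20+8d}{a-2d}\le\frac1{16}.$$

The operator $H_1$ does not depend on $C_1$ or $C_2$. Let $(x_j)$ be an orthonormal basis of $B_i$, and apply the first fact to the quadratic form

$$y\mapsto\frac1d\sum_j(x_j\circ y)\bullet H_1(x_j\circ y)\qquad(y\in F_1).$$

Except with probability $3300/n$, passing from $B_i\circ F_1$ to $B_i\circ C_i$ changes the mean by at most $1/20$. The second reduction changes it by at most $10\rho^2/(\rho d)\le1/16$.

The final mean on $B_i\circ C_i$ thus lies in $[1/4,3/4]$. The symmetric part of the compressed resolvent has its $\rho d$ eigenvalues in $[0,1]$. At least $\rho d/8\ge8k$ of them are therefore at least $1/8$, and at least $\rho d/8$ are at most $7/8$. The corresponding eigenspaces supply $\mathcal K_2$ and $\mathcal K_1$.

The total probability of failure in (a) and (b) is at most $1/4+4\nu\cdot3300/n$. This is less than $1$, because $\nu\le n/160000$. □

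**The adversary.** Suppose that the algorithm uses at most $r$ scalings and at most $(\nu-r+1)k$ solves. On receiving a query, the adversary opens a new epoch if the scaling has not appeared before, or if the current epoch already contains $k$ solves. The number of epochs is less than $r+(\nu-r+1)$, and hence at most $\nu$. The blocks are chosen by Lemma 5.3, applied to the operators induced by all scalings seen so far, including the present one.

A query is transferred to the current reduced space by Lemma 5.1(b). If its right-hand side becomes zero, the reduced answer is $(0,0)$. Otherwise we apply Lemma 5.2 to the induced operator $sG$, take the reduced answer $(u,sv)$, and perform (5.1). In either case, Lemma 5.1(b) carries the answer back to $\mathcal S^n$.

After each solve reduction, we intersect the balanced subspaces of each scaling with the corresponding subspace from Lemma 5.1(c). They remain balanced and lose at most $8$ dimensions. So Lemma 5.2 is available for all $k$ solves. The intersections lie in the fixed space, and therefore, within an epoch,

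$$\Phi_j\bullet f_l=\Psi_j\bullet g_l=f_j\bullet f_l=g_j\bullet g_l=0\qquad(j<l). \tag{5.3}$$

When the algorithm stops, we close its last epoch, say epoch $E\le\nu$. Let $F^e$ be the space $F$ at the start of epoch $e$, let $F^{E+1}$ be the final one, and put $n_e=\dim F^e\ge0.99n$. Let $U^e,V^e\subseteq\mathcal S(F^e)$ be obtained by successively lifting the zero subspaces of $\mathcal S(F^{E+1})$. All the answers lie in $U^1\times V^1$. They are therefore correct for every instance satisfying

$$U^1\subseteq\mathcal L\subseteq(V^1)^\perp. \tag{5.4}$$

The next lemma shows that these subspaces permit little progress.

**Lemma 5.4.** *For $1\le e\le E+1$ there are positive semidefinite $X_e,S_e\in\mathcal S(F^e)$ such that*

$$I_{F^e}-S_e\perp U^e,\qquad I_{F^e}-X_e\perp V^e,\qquad\operatorname{tr}X_e=\operatorname{tr}S_e=\tfrac12\big(n_e-\eta^{2(E+1-e)}n_{E+1}\big).$$

*Each is a nonnegative combination of matrices $xx^T$, where every $x$ is a unit vector in a block $Z_i$ of epoch $e$ or later.*

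**Proof.** By symmetry, it suffices to construct $S_e$. We use backward induction, starting with $S_{E+1}=0$. We keep the notation of epoch $e$, so that $F'=F^{e+1}$ and $n'=n_{e+1}$.

Put $Y=\eta(I_{F'}-S_{e+1})$, which is orthogonal to $U^{e+1}$. Apply the maps $\mathcal P$ of the solve reductions in reverse order. By (5.3), the result is $Y-\Xi$, where

$$\Xi=\sum_j(\Phi_j\bullet Y)f_j\in B_1\circ C_1.$$

Now apply (5.2) and Lemma 5.1(a). For every traceless $J\in\mathcal D_1$, the matrix

$$p=Y-\Xi-\frac{(1-\eta)\operatorname{tr}Y}{h}I_{Z_1}+v_0+J$$

is orthogonal to $U^e$. Consequently we may take

$$S_e=I_{F^e}-p=\eta S_{e+1}+\Xi+J',$$

where $J'$ is any element of $\mathcal D_1$ with trace

$$\tau=h+\tfrac12(1-\eta)^2n'+\eta(1-\eta)(n'-\operatorname{tr}S_{e+1}). \tag{5.5}$$

Since $n_e=n'+2h$, this gives $n_e/2-\operatorname{tr}S_e=\eta^2(n'/2-\operatorname{tr}S_{e+1})$, which proves the trace formula.

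It remains to choose $J'$ so that $\Xi+J'\succeq0$. Since $\operatorname{tr}S_{e+1}\le n'/2$, (5.5) gives

$$\tau\ge(1-\eta)n'/2\ge0.49(1-\eta)n.$$

We compare this with the size of $\Xi$. For a unit vector $x$ in a later block, Lemma 5.3(a) gives

$$\sum_j(x^T\Phi_jx)^2\le x^T\Omega_ex\le36\operatorname{tr}\Omega_e/n.$$

Also $\sum_j(\Phi_j\bullet I_{F'})^2\le n\operatorname{tr}\Omega_e$. The $f_j$ are orthonormal, so the triangle inequality and the decomposition of $S_{e+1}$ yield

$$|\Xi|\le\eta\Big(\sqrt{n\operatorname{tr}\Omega_e}+\frac n2\sqrt{36\operatorname{tr}\Omega_e/n}\Big)\le4\eta\sqrt{320nk}.$$

The rank of $\Xi$ is at most $2\rho$. By the last condition in (3.3),

$$\|\Xi\|_1\le102\,\eta\sqrt{\rho nk}\le0.33(1-\eta)n\le\tau.$$

The matrix $(\Xi^2)^{1/2}$ belongs to $\mathcal D_1$, and $\Xi+(\Xi^2)^{1/2}\succeq0$. We can therefore choose

$$J'=(\Xi^2)^{1/2}+\frac{\tau-\|\Xi\|_1}{h}I_{Z_1}.$$

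Then $\Xi+J'$ is positive semidefinite and supported on $Z_1$, which completes the induction. □

**Proof of Theorem 3.2.** We have $\dim U^1+\dim V^1=N-\dim\mathcal S(F^{E+1})\le N/4$. Consider the subspaces $\mathcal L$ of codimension $m=\lfloor N/2\rfloor$ that satisfy (5.4). Their intersection is $U^1$, and the intersection of their orthogonal complements is $V^1$.

The algorithm returns the same pair $(X,S)$ on all these instances. If this pair is always feasible, then $X-I\in U^1$ and $S-I\in V^1$. By Lemma 5.4,

$$\operatorname{tr}X-n=S_1\bullet(X-I)\ge-\operatorname{tr}S_1,\qquad\operatorname{tr}S-n\ge-\operatorname{tr}X_1.$$

Hence

$$X\bullet S=\operatorname{tr}X+\operatorname{tr}S-n\ge\eta^{2E}n_{E+1}\ge0.99\,\eta^{2\nu}n>\varepsilon n.\qquad\square$$

## 6. Other results

The construction in Section 5 needs large matrix blocks. This is unavoidable. Suppose that $\mathcal S^n$ is replaced by a known space of block diagonal matrices with blocks of order at most $b$, and that complements are taken in this space. Linear programming is the case $b=1$.

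**Theorem 6.1.** *For such problems and $L\ge1$, the gap can be reduced by the factor $e^{-L}$ with $r$ NT scalings and $O(r\sqrt{nb}\,e^{L/2r})$ solves.*

**Proof.** The normalization and the constraint in (3.1) split over the blocks. We may therefore take $X'$, $S'$ and $\Theta$ block diagonal, and Lemma 4.2 is unchanged.

In step 3 of Procedure B, use the threshold $\sqrt b$ and choose each eigenvector within one of the small blocks. Each addition to $\mathcal T$ then costs at most $b$ solves. After $j$ rounds, $\dim\mathcal T\le j/b$ and $\|Y\|\le2\sqrt b$. There are again at most $3j$ solves, and (4.1) becomes $j\sqrt{2n}\le16n\sqrt b/\eta$. Now take $t=\max\{1,(L+\ln2)/r\}$. □

For linear programming, $\lceil L\rceil$ scalings thus already give the short-step bound of $O(\sqrt nL)$ solves. Within the range of Corollary 3.1, an SDP algorithm with that many solves needs $\Omega(\sqrt nL)$ scalings. For $r=L=1$, the two solve counts are $O(\sqrt n)$ and $\Theta(n)$.

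## 7. Concluding remarks

In the ranges of Corollary 3.1, the NT scaling is optimal up to a constant factor among all positive definite scalings. This gives a worst-case justification for the preference that emerged from the upper bounds in [9].

Several questions remain open. For $r<L^2$ our bounds differ by the factor $O(\min\{r,L\}^2)$. The loss arises because the adversary never reuses a block. The lower bound does not cover randomized algorithms. Nor is it a bound on arithmetic operations for algorithms that inspect the matrices $A_i$, and in our model even a low-rank update of an operator counts as a new scaling. Finally, Procedure A needs only matrix products and spectral decompositions besides its solves, whereas Procedure B solves auxiliary convex programs exactly. We do not know whether its solve count can be achieved with equally cheap iterations.
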